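\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{An Elementary Consistency Proof for Learning\\ Latent Factor Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Squires, Yun, Nichani, Agrawal and Uhler that their three-stage algorithm consistently learns a linear latent factor causal model. We give a short, self-contained proof from two substitutions in the structural equations and one loop invariant. It uses neither trek separation nor d-separation. The tetrad faithfulness assumptions must be read as the original argument uses them: the nonzero tetrad has to lie among the variables that a test sees. Under the literal reading, where it may lie anywhere, we show that no consistent estimator exists. Finally, the same proof shows that with a suitable rule for breaking ties, the algorithm is consistent on every graph in the class for almost all parameter values.
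\end{abstract}

\section{Introduction}

Latent variables leave algebraic traces in the covariance matrix of the variables we observe, and many methods for causal structure learning work by detecting these traces. Such methods often require that no observed variable causes a latent one. With gene regulation in mind, \citet{squires} dropped this requirement in their \emph{latent factor causal models} (LFCMs), where each latent factor drives a cluster of observed variables that may in turn drive other factors. Their main result, Theorem~2, asserts that a three-stage algorithm recovers the whole graph in the large-sample limit, under three faithfulness assumptions.

Their analysis obtains vanishing tetrads from the trek separation theorem of \citet{sullivant}. To show that the assumptions are generic, it also uses the converse half of that theorem and the generic completeness of d-separation. We show that none of these results is needed. The one probabilistic fact about the graph that we use is that a node's noise is uncorrelated with every other node that does not descend from it.

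\textbf{Contributions.} After fixing notation in Section~\ref{sec:setup}, we prove two covariance identities in Section~\ref{sec:identities}. In Section~\ref{sec:methods} we state the consistency theorem (Theorem~\ref{thm:main}), for the original algorithm and the full class of linear LFCMs. Its entire proof consists of Lemma~\ref{lem:cov} and Appendix~\ref{app:main}.

One qualification is unavoidable. As printed, the tetrad assumptions of \citet{squires} ask for a nonzero tetrad somewhere among all observed variables. Their proof applies these assumptions to tests that see only some of the variables, and Theorem~\ref{thm:main} states this use as its hypothesis. In Section~\ref{sec:examples} we show that without it the theorem is false, for this or any other algorithm. Since that hypothesis refers to the run of the algorithm, we also prove a version whose hypotheses concern only the parameters and hold generically on every LFCM (Theorem~\ref{thm:generic}).

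\subsection{Related Work}

\textbf{The original proof.} The model, the algorithm and the faithfulness assumptions are due to \citet{squires}. So are the plan of checking the stages in turn, the use of the double-parent condition to avoid stranding a single node, and the choice of tetrads in Proposition~\ref{prop:generic}, which we extend slightly. We are not aware of another proof of their theorem, or of an earlier account of the examples in Section~\ref{sec:examples}.

\textbf{Tetrads and regression.} The calculation in Lemma~\ref{lem:cov}(a) goes back to the one-factor model of \citet{spearman}; a matrix version is Lemma~1 of \citet{spirtes13}. Lemma~\ref{lem:cov}(b) adapts the familiar fact that regressing a variable on its predecessors in a recursive linear system returns its structural coefficients; see \citet{wermuth}. Proving genericity by showing that a polynomial is not identically zero is also standard \citep{sgs}.

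\textbf{Other rank-based methods.} \citet{silva} and \citet{kummerfeld} cluster variables by tetrad tests in models where observed variables do not cause latent ones. \citet{dong} allow such edges, and recover a Markov equivalence class under rank faithfulness and further graphical conditions. Their result concerns a different algorithm and also rests on trek separation.

\section{Problem Setup}\label{sec:setup}

Let $\cG$ be a directed acyclic graph with latent nodes $L_1,\dots,L_K$ and observed nodes $X_1,\dots,X_p$. We often write $i$ for $X_i$, and $[p]$ for $\{1,\dots,p\}$. The children of $L_k$ form the \emph{cluster} $C_k$, and distinct nodes of one cluster are \emph{siblings}. A node does not count as its own descendant.

\begin{defn}[\citealp{squires}]
The graph $\cG$ is an LFCM when the following hold.
\begin{itemize}
\item[(a)] \emph{Unique cluster.} The clusters partition $[p]$.
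\item[(b)] \emph{Bipartite.} Every edge joins a latent node and an observed node.
\item[(c)] \emph{Triple-child.} $|C_k|\ge 3$ for all $k$.
\item[(d)] \emph{Double-parent.} A latent node with a parent in $C_k$ has at least two parents in $C_k$.
\end{itemize}
\end{defn}

A \emph{linear} LFCM has structural equations
\begin{equation}\label{eq:sem}
X_i=\lambda_iL_k+\epsilon_i\quad(i\in C_k),\qquad L_k=\sum_{j}\beta_{kj}X_j+\eta_k,
\end{equation}
where $\beta_{kj}=0$ unless $X_j\to L_k$. The noise terms are independent, with mean zero and finite positive variances. They need not be Gaussian. We observe $n$ independent samples of $X$, and we identify graphs that differ only in the names of their latent nodes.

Acyclicity has three immediate consequences. First, no node descends from a sibling, because the path would pass through their common parent. Second, the clusters have a \emph{topological order}, meaning one in which the cluster of $j$ precedes $C_k$ whenever $X_j\to L_k$. Third, solving \eqref{eq:sem} expresses each variable as its own noise plus a linear combination of its ancestors' noises. Hence the covariance matrix $\Sigma$ of $X$ is positive definite, and
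\begin{equation}\label{eq:noise}
\text{a node's noise is uncorrelated with every other node that does not descend from it.}
\end{equation}

\section{Covariance identities and faithfulness assumptions}\label{sec:identities}

A \emph{tetrad} is a quantity $t_{ij,uv}=\Sigma_{iu}\Sigma_{jv}-\Sigma_{iv}\Sigma_{ju}$, where the four indices are always distinct. We write $\rho_{jv\mid S}$ for a partial correlation. Given an order of the clusters, $S_k$ denotes the union of those before $C_k$.

\begin{lem}\label{lem:cov}
In a linear LFCM:
\begin{itemize}
\item[(a)] If $i,j$ are siblings and neither $u$ nor $v$ descends from either of them, then $t_{ij,uv}=0$. In particular, every tetrad within a cluster vanishes.
\item[(b)] For any topological order, $j\in S_k$ and $v\in C_k$, we have $\rho_{jv\mid S_k\setminus\{j\}}=0$ if and only if $\lambda_v\beta_{kj}=0$.
\end{itemize}
\end{lem}

\begin{proof}
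(a) Let $i,j\in C_k$ and $\gamma_w=\Cov(L_k,X_w)$. By \eqref{eq:sem} and \eqref{eq:noise}, $\Sigma_{aw}=\lambda_a\gamma_w$ for $a\in\{i,j\}$ and $w\in\{u,v\}$. Both terms of the tetrad therefore equal $\lambda_i\lambda_j\gamma_u\gamma_v$.

(b) By \eqref{eq:sem},
\[
X_v=\sum_{s\in S_k}\lambda_v\beta_{ks}X_s+(\lambda_v\eta_k+\epsilon_v),
\]
and by \eqref{eq:noise} the term in parentheses is uncorrelated with $X_{S_k}$. Let $r$ be the residual from the linear regression of $X_j$ on $X_{S_k\setminus\{j\}}$. The partial covariance is $\Cov(r,X_v)=\lambda_v\beta_{kj}\Var(r)$, and $\Var(r)>0$ since $\Sigma$ is positive definite.
\end{proof}

The lemma tells us which statistics vanish, and the faithfulness assumptions say that certain others do not. We state the first two relative to a set $W\subseteq[p]$. Taking $W=[p]$ gives the versions printed by \citet{squires}.

\begin{assumption}[Cluster tetrad faithfulness on $W$]\label{a1}
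For $i,j\in W$ in different clusters, $t_{ij,uv}\ne0$ for some $u,v\in W$.
\end{assumption}

\begin{assumption}[Parent tetrad faithfulness on $W$]\label{a2}
For siblings $i,j\in W$ such that $i$ has a descendant in $W$, $t_{ij,uv}\neq0$ for some $u,v\in W$.
\end{assumption}

\begin{assumption}[Latent adjacency faithfulness]\label{a3}
In some topological order, each edge $X_j\to L_k$ admits a node $v\in C_k$ with $\rho_{jv\mid S_k\setminus\{j\}}\neq0$.
\end{assumption}

\begin{remark}\label{rem:a3}
The indices of the conditioning set in the printed Assumption~\ref{a3} are inconsistent, so we use the set on which the algorithm conditions. By Lemma~\ref{lem:cov}(b), the assumption does not depend on the topological order, and it is automatic when the edge weights are nonzero.
\end{remark}

The next proposition, proved in Appendix~\ref{app:generic}, supplies explicit nonzero tetrads. It is not needed for Theorem~\ref{thm:main}.

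\begin{prop}\label{prop:generic}
For every LFCM, the following hold outside a Lebesgue null set of edge weights and noise variances.
\begin{itemize}
\item[(G0)] All edge weights are nonzero.
\item[(G1)] $t_{ij,uv}\ne0$ whenever $i,u$ lie in one cluster and $j,v$ lie in another.
\item[(G2)] $t_{ij,uv}\ne0$ whenever $i,j,u$ lie in one cluster and $v$ descends from $i$.
\end{itemize}
\end{prop}

\section{Methods}\label{sec:methods}

The algorithm tests two kinds of null hypothesis. The hypothesis $H_{vt}(A,B)$ says that $t_{ij,uv}=0$ for all distinct $i,j,u,v$ with $i,j\in A$ and $u,v\in B$. The hypothesis $H_{ci}(j,A\mid S)$ says that $\rho_{jv\mid S}=0$ for all $v\in A$, which for Gaussian data is conditional independence. As in the original paper, the tests are subroutines. We take them to be \emph{consistent}: the probability of a wrong answer tends to zero as $n\to\infty$. A run is \emph{exact} if all its tests answer correctly.

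\begin{alg}[\citealp{squires}]\label{alg:main}
Start with $R=[p]$ and an empty list of \emph{blocks}.
\begin{enumerate}
\item \textbf{Find ordered blocks.} While $|R|>3$, form the \emph{test graph} on $R$, joining $i$ and $j$ when $H_{vt}(\{i,j\},R)$ is accepted. Delete a largest clique from $R$ and put it at the front of the list. When the loop ends, do the same with any nonempty remainder.
\item \textbf{Merge.} While there are blocks $B$ before $B'$ for which $H_{vt}(B\cup B',B\cup B')$ is accepted, replace $B$ by $B\cup B'$ and remove $B'$.
\item \textbf{Add edges.} Give each block $B$ a latent parent. Let $S$ be the union of the blocks before $B$. Draw an edge from $j\in S$ to that parent when $H_{ci}(j,B\mid S\setminus\{j\})$ is rejected. Output the resulting graph $\hat\cG$.
\end{enumerate}
\end{alg}

This description spells out three conventions needed to read the original pseudocode: blocks are ordered in reverse order of deletion, $j$ is left out of its own conditioning set, and edges correspond to rejections of $H_{ci}$.

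The following is Theorem~2 of \citet{squires}, with the sets on which the assumptions are used made explicit. It is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let $\cG$ be a linear LFCM satisfying Assumption~\ref{a3}, and fix any way of breaking ties. Suppose that in every exact run, Assumptions~\ref{a1} and~\ref{a2} hold on the sets $R$ tested in Stage~1, and Assumption~\ref{a1} holds on the sets $B\cup B'$ tested in Stage~2. Then Algorithm~\ref{alg:main} satisfies $\mathbb{P}(\hat\cG=\cG)\to1$ as $n\to\infty$.
\end{thm}

\subsection{Tests and Ties}

\textbf{Consistent tests.} If the noise has finite fourth moments, the sample covariance matrix is within $O_P(n^{-1/2})$ of $\Sigma$. Tetrads and partial correlations are smooth functions of $\Sigma$, so their sample versions converge at the same rate. It therefore suffices to reject a hypothesis when one of its sample statistics exceeds $n^{-1/4}$ in absolute value.

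\textbf{Breaking ties.} The original algorithm leaves the choice among largest cliques open. For generic parameters, this choice affects correctness only when they have two nodes. Call an edge $\{i,j\}$ of the test graph \emph{confirmed} if, for every block $B$ deleted so far,
\begin{equation}\label{eq:confirm}
H_{vt}(B\cup\{i,j\},B\cup\{i,j\})\text{ is accepted}\quad\Longrightarrow\quad H_{vt}(\{i,j\},R\cup B)\text{ is accepted}.
\end{equation}
In words, the pair is tested again with its deleted siblings put back. Our \emph{tie rule} is to prefer a confirmed pair whenever the largest cliques have two nodes. The next result is proved in Appendix~\ref{app:ties}.

\begin{thm}\label{thm:generic}
With this tie rule, Algorithm~\ref{alg:main} is consistent for every linear LFCM satisfying (G0)--(G2). In particular, it is consistent on every LFCM for almost all parameter values.
\end{thm}

\section{Counterexamples}\label{sec:examples}

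We now explain why the two theorems take the form they do. Neither example is used in their proofs.

\subsection{Faithfulness on all variables is not enough}

\begin{prop}\label{prop:counter}
There are two linear Gaussian LFCMs with different graphs and the same observed distribution, both satisfying Assumptions~\ref{a1} and~\ref{a2} on $[p]$ and Assumption~\ref{a3}. Hence no estimator is consistent under these conditions alone.
\end{prop}

\begin{proof}
Let $p=9$, and let every $\lambda_i$ and every $\Var(\epsilon_i)$ equal $1$. In the first model, $\{1,\dots,6\}$ is a cluster whose latent parent has no parents and has variance $1$. Thus $X_1,\dots,X_6$ have variances $2$ and covariances $1$.

In the second model, $C_1=\{1,2,3\}$ and $C_2=\{4,5,6\}$, with
\[
L_1=\eta_1,\qquad L_2=\tfrac14(X_1+X_2+X_3)+\eta_2,\qquad \Var(\eta_1)=1,\quad\Var(\eta_2)=\tfrac14 .
\]
Here $\Var(L_2)=\frac{12}{16}+\frac14=1$ and $\Cov(X_i,L_2)=1$ for $i\le3$. Again $X_1,\dots,X_6$ have variances $2$ and covariances $1$.

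Add to both models the cluster $\{7,8,9\}$, with latent parent $L=\sum_{i=1}^6 iX_i+\eta$ and $\Var(\eta)=1$. Both are LFCMs, and they have the same observed distribution. Assumption~\ref{a3} holds by Remark~\ref{rem:a3}. We have $\Cov(X_i,L)=i+21$ for $i\le6$, and $\Var(L)=91+21^2+1=533$. So for distinct $i,j,u\le6$ and distinct $v,w\ge7$,
\[
t_{ij,uv}=j-i\neq0,\qquad t_{iw,uv}=533-(i+21)(u+21)\ne0,
\]
the latter because $533=13\cdot41$ has no divisor between $22$ and $27$. Every pair not contained in $\{7,8,9\}$ thus has a nonzero tetrad. This gives Assumptions~\ref{a1} and~\ref{a2} on $[9]$ in both models.
\end{proof}

\subsection{Ties matter even for generic parameters}

Take clusters $C_1=\{1,2\}\cup A_1$, $C_2=\{3,4\}\cup A_2$ and $C_3$, of sizes $6$, $6$ and $3$. Let the edges into latent nodes be $X_1,X_2\to L_2$ and $X_3,X_4\to L_3$, and assume (G0)--(G2). By the description of the test graph in Appendix~\ref{app:ties}, an exact run deletes $A_1$ and $A_2$ in some order, and then $C_3$.

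This leaves $R=\{1,2,3,4\}$. Lemma~\ref{lem:cov}(a) gives $t_{12,34}=t_{34,12}=0$, so Assumption~\ref{a2} fails on $R$, and both $\{1,2\}$ and $\{3,4\}$ are largest cliques. Deleting $\{1,2\}$ first places $C_2$ before $C_1$, and the edge $X_1\to L_2$ is never considered. The tie rule selects $\{3,4\}$.

\section{Discussion}

The consistency of the LFCM algorithm follows directly from the structural equations. Siblings have proportional covariances with their non-descendants, which drives the first two stages. Regression on earlier clusters reveals the weights into a latent node up to scale, which drives the third. The double-parent condition is used once, to ensure that no cluster is ever reduced to a single node.

\textbf{Limitations.} Like the original result, ours are pointwise statements about a fixed linear model, and give no sample complexity bounds. We do not prove the literal version of the original theorem, which Proposition~\ref{prop:counter} refutes. Conditions (G0)--(G2) are sufficient for recovery, but we do not claim that they are necessary.

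\begin{thebibliography}{9}

\bibitem[Dong et~al.(2024)]{dong}
X.~Dong, B.~Huang, I.~Ng, X.~Song, Y.~Zheng, S.~Jin, R.~Legaspi, P.~Spirtes, and K.~Zhang.
A versatile causal discovery framework to allow causally-related hidden variables.
In \emph{ICLR}, 2024. arXiv:2312.11001.

\bibitem[Kummerfeld and Ramsey(2016)]{kummerfeld}
E.~Kummerfeld and J.~Ramsey.
Causal clustering for 1-factor measurement models.
In \emph{KDD}, pages 1655--1664, 2016.

\bibitem[Silva et~al.(2006)]{silva}
R.~Silva, R.~Scheines, C.~Glymour, and P.~Spirtes.
Learning the structure of linear latent variable models.
\emph{Journal of Machine Learning Research}, 7:191--246, 2006.

\bibitem[Spearman(1904)]{spearman}
C.~Spearman.
``General intelligence,'' objectively determined and measured.
\emph{American Journal of Psychology}, 15(2):201--292, 1904.

\bibitem[Spirtes(2013)]{spirtes13}
P.~Spirtes.
Calculation of entailed rank constraints in partially non-linear and cyclic models.
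arXiv:1309.7004, 2013.

\bibitem[Spirtes et~al.(2000)]{sgs}
P.~Spirtes, C.~Glymour, and R.~Scheines.
\emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

\bibitem[Squires et~al.(2022)]{squires}
C.~Squires, A.~Yun, E.~Nichani, R.~Agrawal, and C.~Uhler.
Causal structure discovery between clusters of nodes induced by latent factors.
In \emph{Causal Learning and Reasoning}, PMLR 177:669--687, 2022. We refer to the version arXiv:2207.01237.

\bibitem[Sullivant et~al.(2010)]{sullivant}
S.~Sullivant, K.~Talaska, and J.~Draisma.
Trek separation for Gaussian graphical models.
\emph{Annals of Statistics}, 38(3):1665--1685, 2010.

\bibitem[Wermuth(1980)]{wermuth}
N.~Wermuth.
Linear recursive equations, covariance selection, and path analysis.
\emph{Journal of the American Statistical Association}, 75(372):963--972, 1980.

\end{thebibliography}

\appendix

\section{Conditions (G0)--(G2) are generic}\label{app:generic}

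\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The conditions ask that finitely many polynomials in the weights and variances do not vanish. A nonzero polynomial vanishes only on a null set, so it suffices to find one nonzero value of each. This is clear for (G0). For the others, set all noise variances to $1$ and all weights not mentioned below to $0$.

For (G1), put weight $1$ on the edges into $i,j,u,v$. Then $\Sigma_{iu}=\Sigma_{jv}=1$ and $\Sigma_{iv}=0$, so $t_{ij,uv}=1$.

For (G2), put weight $1$ on the edges into $j$ and $u$, and along one directed path from $i$ to $v$. This path avoids the parent of $i$, and hence also $j$ and $u$. Then $\Sigma_{iv}=\Sigma_{ju}=1$ and $\Sigma_{iu}=0$, so $t_{ij,uv}=-1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
There are finitely many possible hypotheses, so with probability tending to one the tests answer all of them correctly. It suffices to show that an exact run returns $\cG$.

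\textbf{Stage 1.} Call a node of $R$ a \emph{leaf} if it has no descendant in $R$. A \emph{leaf set} is the set of all leaves in one cluster, provided there are at least two. We show that every block is a leaf set when it is deleted, by maintaining the invariant
\begin{equation}\tag{$*$}\label{eq:inv}
\begin{gathered}
R\text{ contains all observed ancestors of its members,}\\
\text{and no cluster meets $R$ in exactly one node.}
\end{gathered}
\end{equation}
This holds for $R=[p]$. Suppose it holds at the start of a round. A leaf set exists, namely the part of $R$ in the topologically last cluster that meets $R$. By Lemma~\ref{lem:cov}(a) and Assumptions~\ref{a1} and~\ref{a2}, two nodes are adjacent in the test graph exactly when they are sibling leaves. So the chosen clique is a leaf set.

Deleting leaves preserves the first half of \eqref{eq:inv}. For the second half, suppose that a node $i$ of the affected cluster survives. It was not a leaf, so there is a path $X_i\to L_k\to\dots\to X_v$ with $v\in R$. By the double-parent condition, a sibling of $i$ also points to $L_k$. This sibling is an ancestor of $v$, so it lies in $R$, is not a leaf, and survives too.

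When the loop ends, $|R|\le3$. By \eqref{eq:inv}, a nonempty remainder consists of two or three siblings, so it too is a leaf set.

\textbf{Stage 2.} Two blocks from the same cluster pass the merge test by Lemma~\ref{lem:cov}(a). Two blocks from different clusters fail it by Assumption~\ref{a1}. The stage therefore returns the true clusters, each in the position of its last-deleted block. If $X_j\to L_k$, then $j$ is not a leaf until all of $C_k$ has been deleted, so the cluster of $j$ precedes $C_k$. Thus the order is topological.

\textbf{Stage 3.} Every parent of $L_k$ now lies in $S_k$. By Lemma~\ref{lem:cov}(b), the edge from $j\in S_k$ to $L_k$ is drawn exactly when $\lambda_v\beta_{kj}\ne0$ for some $v\in C_k$. This fails for non-edges of $\cG$, where $\beta_{kj}=0$. It holds for edges of $\cG$, by Assumption~\ref{a3} and the same lemma. Hence $\hat\cG=\cG$.
\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}\label{app:ties}

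\begin{proof}
We follow Appendix~\ref{app:main}. Condition (G0) gives Assumption~\ref{a3}. Condition (G1) gives Assumption~\ref{a1} on every set that meets no cluster in exactly one node. This covers each $R$ satisfying \eqref{eq:inv}, and each union of blocks that were leaf sets. Assumption~\ref{a2} was used only to show that the chosen clique is a leaf set. It remains to prove this from the tie rule, given that \eqref{eq:inv} holds and that all earlier blocks were leaf sets.

By Assumption~\ref{a1}, only siblings can be adjacent in the test graph. Fix siblings $i,j\in R$. By Lemma~\ref{lem:cov}(a) and (G1), an earlier block $B$ satisfies the left side of \eqref{eq:confirm} exactly when it lies in their cluster. There are two cases.

If $i$ and $j$ are both leaves, then no node of $R$ or of such a block descends from them. By Lemma~\ref{lem:cov}(a), they are adjacent and the pair is confirmed.

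Otherwise, say $i$ has a descendant $v\in R$, and suppose that $i$ and $j$ are adjacent. Every further sibling $u$ has $t_{ij,uv}\neq0$ by (G2), so it must already have been deleted. Thus $\{i,j\}$ is a connected component of the test graph. At least one such $u$ exists, by the triple-child condition. The block containing it violates \eqref{eq:confirm}, so the pair is not confirmed.

The maximal cliques with at least two nodes are therefore the leaf sets, in which all pairs are confirmed, and possibly some unconfirmed pairs. A leaf set exists by \eqref{eq:inv}, so the algorithm chooses one. The last sentence of the theorem follows from Proposition~\ref{prop:generic}.
\end{proof}

\end{document}
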